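# Supervised Topic Modeling: Document-Length Thresholds for Estimation and Inference

Claude

*Autonomous unpublished manuscript*

**Summary.** A log-contrast supervised topic model regresses a response on the logarithms of unobserved topic proportions. This paper asks how long the documents must be for the regression to be learned. We assume a fixed, known number $s\ge3$ of nonzero coefficients, known anchor words, and an unknown distribution of topic proportions that satisfies an overlap condition. The response is Gaussian with a sub-exponential predictor, or Poisson with a bounded predictor. Under a Diophantine condition that holds for almost every coefficient vector, the minimax error from $n$ documents of effective length $N_*\to\infty$ is
$$n^{-1/2+o(1)}+\exp\{-N_*^{(s-1)/(s-2)+o(1)}\}.$$
The threshold for nearly parametric estimation is therefore $N_*=(\log n)^{(s-2)/(s-1)+o(1)}$, which is sub-logarithmic and is set by the sparsity. Above it we construct asymptotically exact confidence intervals. With many topics, a bounded number of words per topic suffices. For a logistic response, or uniformly over an open set of coefficients, no polynomial rate is possible with $o(\log n)$ anchor words per topic.

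**Keywords:** Supervised topic modeling, short documents, errors-in-variables, minimax optimality, small divisors, confidence intervals

## 1. Introduction

Topic models summarize a document by its proportions of a few latent topics (Hofmann, 1999; Blei et al., 2003). When documents carry ratings or other outcomes, the question of interest is how the outcome depends on these proportions (Blei and McAuliffe, 2007). Wu, Zhang and Cai (2024) posed this question as a sparse generalized linear model in the log-proportions. They developed estimators and confidence intervals by correcting the bias of each document's estimated log-proportions.

That approach needs documents long enough for their proportions to be estimated one at a time. Many corpora have a great many documents and few words in each. The measurement error in the covariates then does not vanish, and it is unclear whether the coefficients are even identified.

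We show that the answer depends on the sparsity of the coefficient vector, on its arithmetic properties, and on the type of response.

### 1.1. Problem Formulation

We observe $n$ independent pairs $(D_i,y_i)$, where $D_i$ is a vector of relative word frequencies over a vocabulary of size $p$. With $K$ topics and a word-topic matrix $A\in\mathbb R^{p\times K}$,
$$W_i\sim G,\qquad ND_i\mid W_i\sim \mathrm{multi}(N;AW_i).$$
Both $A$ and the distribution $G$ on the simplex are unknown. Given $W_i$, the response is independent of $D_i$ and has linear predictor
$$u_i=\beta_0+\beta^\top\log W_i,\qquad \mathbf 1^\top\beta=0, \tag{1}$$
where $\log 0$ is read as $0$. The response is Gaussian $N(u_i,\sigma^2)$ with $\sigma$ unknown, Poisson with mean $e^{u_i}$, or logistic. We write $\mu(u)$ for its mean and drop the index $i$.

For each topic $k$ we are given a set $\mathcal A_k$ of anchor words, that is, words that occur in no other topic. Their total mass $\bar A_k=\sum_{j\in\mathcal A_k}A_{jk}>0$ is unknown. Let $\rho\le1$ be a known almost sure upper bound on all the $\bar A_kW_k$, and put
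$$\theta_k=\bar A_kW_k/\rho\in[0,1],\qquad \lambda=N\rho,\qquad N_*=\min\Big\{N,\ \frac{\log n}{\log(e+1/\lambda)}\Big\}.$$
Thus $\lambda$ measures the number of anchor words per topic in a document. We call $N_*$ the effective length. For fixed $K$ one can take $\rho=1$, and then $N_*\asymp\min(N,\log n)$. If $W_k\asymp1/K$ and $\bar A_k\asymp1$, then $\lambda\asymp N/K$.

When the topics in the support of $\beta$ are all present, $u=\vartheta_0+\beta^\top\log\theta$, with $\vartheta_0=\beta_0-\sum_k\beta_k\log\bar A_k$. Fix known constants $s\ge3$, $B\ge1$ and $c_0\in(0,1)$.

**Assumption 1.1.** $\|\beta\|_0=s$, $\|\beta\|_1\le B$ and $|\vartheta_0|\le B$.

**Assumption 1.2 (overlap).** For every $I\subset[K]$ with $|I|\le2s$, every $v_0\in\mathbb R$ and every sum-zero $v$ supported in $I$,
$$\mathbb E\big[1\{\min_{k\in I}\theta_k\ge c_0\}\,(v_0+v^\top\log\theta)^2\big]\ge c_0(v_0^2+\|v\|^2).$$

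**Assumption 1.3.** For a Gaussian response, $B^{-1}\le\sigma^2\le B$ and $\mathbb Ee^{|u|/B}\le2$. For the other responses, $|u|\le B$ almost surely.

The distribution $G$ need not have a density, and it may charge the boundary of the simplex. For fixed $A$ and a Gaussian response, every Dirichlet or nondegenerate logistic-normal distribution satisfies the assumptions with suitable constants.

Put
$$d=s-1,\qquad \nu=\frac{s-1}{s-2},$$
and let $\bar\beta\in\mathbb R^d$ list the first $d$ nonzero entries of $\beta$. For $\gamma>0$, let $\mathcal D_\gamma$ be the set of $\beta$ such that
$$|k_0-k^\top\bar\beta|\ge\gamma\|k\|_\infty^{-s}\qquad\text{for all }k_0\in\mathbb Z,\ k\in\mathbb Z^d\setminus\{0\}. \tag{2}$$
Since $\sum_k\|k\|_\infty^{-s}<\infty$, condition (2) removes a set of measure $O(\gamma)$ from any bounded region. Hence almost every $\beta$ with a given support satisfies it for some $\gamma$. It implies $|\beta_k|\ge\gamma$ on the support.

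### 1.2. Methods, Main Results, and Our Contribution

Under Assumptions 1.1–1.3, and with $K$ at most polynomial in $n$, we prove the following.

1. For Gaussian and Poisson responses, the minimax error over $\mathcal D_\gamma$ is $n^{-1/2+o(1)}+\exp(-N_*^{\nu+o(1)})$ as $N_*\to\infty$ (Theorems 3.1 and 3.2). With three active topics, the critical length is about $\sqrt{\log n}$.
2. Above the threshold, the estimator is asymptotically normal and yields confidence intervals of length $n^{-1/2+o(1)}$ (Theorem 4.1).
3. For every fixed $N$, almost every $\beta$ is unidentified under some nondegenerate $G$ (Theorem 3.3).
4. The restrictions on the response and on $\beta$ in the first result cannot simply be dropped. If $\lambda=o(\log n)$, no polynomial rate holds for a logistic response, or uniformly over an open set of coefficients (Theorem 3.4).

A dimension count explains the exponent. A document of length $N$ gives unbiased estimates of polynomials of degree $N$ in $\theta$. These approximate a logarithm to within $e^{-cN}$, which suggests a threshold of $\log n$.

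However, the response is itself a measurement of $u$. Fixing $u$ confines the $d$ active log-ratios to a hyperplane of dimension $d-1$. Accuracy $e^{-L}$ on that hyperplane requires about $L^{d-1}$ coefficients, and for typical $\beta$ about $N^d$ are available. This gives $L\approx N^{d/(d-1)}=N^\nu$.

To turn the count into an estimator, we sum the weighted least squares equations over the complex branches of the logarithm. The sum is nearly a low-degree polynomial in $\theta$. We then use the response to cancel all the nearby branches except the real one.

### 1.3. Related Work

Wu, Zhang and Cai (2024) give a squared-error rate of order $s\log K\,(1+K/N)/n$ for bounded signal and noise. They assume that the estimated proportions of each document are asymptotically normal. Shi et al. (2022) obtain a similar rate for log-contrast regression on sequencing counts. Theorem 1 of their preprint assumes at least $(sn)^{1/2+\epsilon}$ counts per component. Both papers let $s$ grow, which we do not. Battaglia et al. (2024) correct the first-order bias of regressions on estimated topics when $\sqrt n/N$ is bounded.

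Wang and Zhu (2014) and Jiang (2026) allow a fixed length. They take the response to be linear in $W$ and $G$ to be Dirichlet. With an unrestricted latent distribution, the closest methods come from nonlinear panel models (Dhaene and Weidner, 2023). There, Beyhum et al. (2026) obtain a bias that is exponentially small in the number of measurements, which corresponds to $N\asymp\log n$. To our knowledge, nearly parametric estimation in (1) has not previously been obtained below that length with $G$ unknown.

Several ingredients are classical. Polynomial approximation and moment matching are standard in functional estimation (Cai and Low, 2011; Wu and Yang, 2016). The use of the full response distribution to identify errors-in-variables models goes back to Reiersøl (1950); see also Schennach and Hu (2013). Hermite corrections for Gaussian error appear in Stefanski (1989). Our iteration follows the Newton scheme of Kolmogorov (1954) for problems with small divisors.

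Coman and Poletsky (2010) and Kadyrov and Lawrence (2016) showed that Diophantine properties control how small a polynomial can be on an exponential curve. Our lower bounds rest on an estimate of that kind, proved by the window argument of Ingham (1936).

### 1.4. Organization

Section 2 constructs the estimator. Section 3 gives the upper and lower bounds, and Section 4 treats inference. Section 5 discusses limitations. All proofs are in the Supplement, which follows the references.

### 1.5. Notation

We write $\|\cdot\|$ for the Euclidean norm, $(m)_j=m(m-1)\cdots(m-j+1)$, and $|\alpha|=\sum_k|\alpha_k|$. The *coefficient norm* of a polynomial is the sum of the absolute values of its coefficients. The symbol $\mathbb P_n$ denotes the sample mean, and $P$ denotes expectation with any plugged-in estimates held fixed.

Constants $c,C$ may change from line to line. In the upper bounds, all constants and $o(\cdot)$ terms are uniform over the parameter space. Terms $o(L)$ refer to $L\to\infty$.

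## 2. Estimation

In this section the response is Gaussian or Poisson. The estimator has three steps:

Step 1. Find the support and a rough estimate of the parameters.

Step 2. At a current estimate, build moment functions whose bias is of second order.

Step 3. Apply Newton updates at increasing levels of accuracy.

Neither $A$ nor any $W_i$ is estimated.

### 2.1. Preliminary Estimator

Let $H_k$ be the number of words of the document that lie in $\mathcal A_k$. For a multi-index $\alpha$ with $|\alpha|\le N$, put
$$T_\alpha=\frac{\prod_k(H_k)_{\alpha_k}}{(N)_{|\alpha|}\,\rho^{|\alpha|}},\qquad\text{so that}\qquad\mathbb E[T_\alpha\mid W]=\theta^\alpha.$$

For $g=\sum_{j\le2}y^jf_j(\theta_I)$, define $\hat{\mathbb E}[g]$ as follows. Replace each $f_j$ by its tensor Bernstein polynomial on $[0,1]^I$, of degree $\lfloor\sqrt{N_*}\rfloor$ in each variable. Then replace each $\theta^\alpha$ by $T_\alpha$ and take the sample mean. We use the cutoff
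$$\chi_I=\prod_{k\in I}\min\{1,(2\theta_k/c_0-1)_+\}.$$

Consider triples $(S',v_0,v)$ in which $|S'|=s$, $|v_0|\le B$, and $v$ is sum-zero and supported in $S'$, with $\|v\|_1\le B$. Choose the triple that minimizes
$$\max_{I\supset S',\,|I|\le2s}\ \ \max_{\varphi\in\{1\}\cup\{\log\theta_k:\,k\in I\}}\Big|\hat{\mathbb E}\big[\chi_I\,\varphi\,\{y-\mu(v_0+v^\top\log\theta)\}\big]\Big|. \tag{3}$$

Relabel the selected topics, in order, as $S=\{1,\dots,s\}$, and define
$$x_j=\log(\theta_j/\theta_s)\quad(j\le d),\qquad z=(1,x^\top)^\top,\qquad\vartheta=(\vartheta_0,\bar\beta^\top)^\top.$$
If the selection is correct, then $u=\vartheta^\top z$ whenever $\theta_1\cdots\theta_s>0$.

The initial estimate of $\vartheta$ is $b=(v_0,v_1,\dots,v_d)^\top$. The initial estimate of $\sigma^2$ is
$$\tau=\hat{\mathbb E}[\chi_S(y-b^\top z)^2]\big/\hat{\mathbb E}[\chi_S].$$
In the Poisson case we set $\tau=\sigma^2=1$ throughout.

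### 2.2. Debiased Moment Functions

Given an accuracy level $L$ and a positive integer $R$, put
$$a=L/R^2,\qquad J=\lceil6L/R\rceil,\qquad g_a(t)=(4\pi a)^{-1/2}e^{-t^2/(4a)}.$$
Define a linear map $\Pi$ on polynomials in one variable by
$$\Pi x^m=\sum_{l=-J}^{J}(-1)^mg_a^{(m)}(l)\,e^{lx}. \tag{4}$$

For each of $x_1,\dots,x_d$ we use $R=\lfloor(L/\log^5L)^{1/d}\rfloor$. In the Poisson case we also apply (4) to the variable $u$, with $R_0=\lceil\log^2L\rceil$ and the corresponding $a_0$ and $J_0$. In the Gaussian case we set $R_0=a_0=J_0=0$ and leave $u$ untouched. Write $\boldsymbol\Pi$ for the resulting map on polynomials in $(u,x)$.

For a current estimate $b=(b_0,\bar b^\top)^\top$, put $r=u-b^\top z$ and
$$\zeta_{k_0,k}=2\pi i(k_0-k^\top\bar b),\qquad\Lambda(r)=\prod_{\substack{|k_0|\le R_0,\ \|k\|_\infty\le R\\(k_0,k)\ne0}}\Big(1-\frac r{\zeta_{k_0,k}}\Big)^3.$$
The polynomial $\Lambda$ is real and even, and $\Lambda(0)=1$. Its zeros are the shifts of the residual on the other branches of the logarithm.

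For $f$ equal to $r^2$ or to an entry of $zz^\top$ or $zr$, define
$$Q=(\theta_1\cdots\theta_s)^{2dJ}\,e^{J_0u}\ \boldsymbol\Pi\{f\,\Lambda(r)\}. \tag{5}$$
Since $e^{x_j}=\theta_j/\theta_s$, this is a polynomial in $\mu(u)$ and $\theta_1,\dots,\theta_s$. It has degree $2dsJ$ in $\theta$, and every monomial is divisible by $(\theta_1\cdots\theta_s)^{dJ}$.

The statistic $U(f)=U(f;b,\tau)$ is obtained from $Q$ by two substitutions. Each $\theta^\alpha$ becomes $T_\alpha$. Each $\mu(u)^j$ becomes the Hermite polynomial $e^{-\tau\partial_y^2/2}y^j$ in the Gaussian case, and $(y)_j$ in the Poisson case. Then
$$\mathbb E[U(f)\mid W]=e^{(\sigma^2-\tau)\partial_u^2/2}\,Q. \tag{6}$$

**Lemma 2.1.** *Suppose that Assumptions 1.1–1.3 hold, $\beta\in\mathcal D_\gamma$ has support $S$, $2dsJ\le N$, and $\|b-\vartheta\|+|\tau-\sigma^2|\le e^{-L}$. There is a weight $w=w_L(W)\ge0$, not depending on $(b,\tau)$, such that almost surely*
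$$\begin{aligned}\mathbb E[U(zz^\top)\mid W]&=w\,zz^\top+O(e^{-L+o(L)}),\\ \mathbb E[U(zr)\mid W]&=w\,zz^\top(\vartheta-b)+O(e^{-2L+o(L)}),\\ \mathbb E[U(r^2)\mid W]&=w\,(\sigma^2-\tau)+O(e^{-2L+o(L)}).\end{aligned}$$
*Here $wzz^\top$ is read as zero when $w=0$. The smallest eigenvalue of $\Gamma=\mathbb E[wzz^\top]$ is at least $e^{-o(L)}$.*

The statistics thus reproduce weighted least squares on the unobserved covariates. The score has bias about $e^{-2L}$, although it needs documents of only $L^{1-1/d+o(1)}$ words.

### 2.3. Estimation of $\beta$

Put
$$L_*=\min\Big\{\frac{\log n}3,\ \frac{N_*^\nu}{(\log N_*)^{10}}\Big\}.$$

**Algorithm 1.**

1. Compute $S$, $b$ and $\tau$ as in Section 2.1. Set $L=(\log N_*)/5$.
2. Form the statistics $U$ at level $L$ and the current $(b,\tau)$. With $\hat\Gamma=\mathbb P_nU(zz^\top)$, set
$$b\leftarrow b+\hat\Gamma^{-1}\mathbb P_nU(zr).$$
In the Gaussian case, use the same statistics to set $\tau\leftarrow\tau+\mathbb P_nU(r^2)/\mathbb P_nU(1)$.
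3. If $L<L_*$, set $L\leftarrow\min(3L/2,L_*)$ and return to line 2.
4. Output $\hat\beta$, equal to $(b_1,\dots,b_d,-\sum_{j=1}^db_j)$ on $S$ and to zero elsewhere.

If an operation is undefined, output zero. The algorithm does not use $\gamma$.

## 3. Estimation Optimality

For a set $\mathcal D$ of coefficient vectors, let $\mathcal P(\mathcal D)$ be the class of models with $\beta\in\mathcal D$ that satisfy Assumptions 1.1–1.3, for the given $(N,K,p,\rho)$ and response family. These four quantities may vary with $n$.

**Theorem 3.1.** *Let the response be Gaussian or Poisson, and fix $\gamma>0$. If $K\le n^B$ and $N_*\to\infty$, then, with probability tending to one uniformly over $\mathcal P(\mathcal D_\gamma)$, the estimator $\hat\beta$ has the correct support and*
$$\|\hat\beta-\beta\|\le n^{-1/2+o(1)}+\exp\{-N_*^\nu/(\log N_*)^{10}\}.$$

There is no condition on $p$. If the anchor sets are estimated, for example as in Arora et al. (2013) or Bing et al. (2020), the failure probability increases by at most the probability that they are not recovered.

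For the minimax lower bounds we assume
$$s\le K<p,\qquad K\rho\le B,\qquad c_0\text{ and }\gamma\text{ are small enough in terms of }(s,B). \tag{7}$$
This only ensures that the class is rich enough. Assumption 1.2 already forces $K\rho$ to be bounded.

**Theorem 3.2.** *Under (7), for each of the three response families, there are $c,C>0$ such that, for all large $n$ and with $\bar N=\max(N_*,C)$,*
$$\inf_{\tilde\beta}\sup_{\mathcal P(\mathcal D_\gamma)}\mathbb P\Big(\|\tilde\beta-\beta\|\ge cn^{-1/2}+\exp\{-\bar N^\nu(\log\bar N)^4\}\Big)\ge\frac14.$$

The two theorems give the threshold at once.

**Corollary 3.1.** *Let the response be Gaussian or Poisson. Assume (7) and $K\le n^B$, and fix $\epsilon>0$.*

*(a) If $N_*\ge(\log n)^{(s-2)/(s-1)+\epsilon}$, the minimax error over $\mathcal P(\mathcal D_\gamma)$ is $n^{-1/2+o(1)}$.*

*(b) If $N_*\le(\log n)^{(s-2)/(s-1)-\epsilon}$, no estimator attains a rate $n^{-\kappa}$ over this class for any $\kappa>0$.*

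For example, take $\rho\asymp1/K$ and $N\asymp K\ge\log n$. A document then has a bounded expected number of anchor words per topic, and part (a) applies. A bounded average document length can also suffice, when lengths are Poisson as in Blei et al. (2003).

**Corollary 3.2.** *Let the response be Gaussian or Poisson, with $K$ fixed and $\rho=1$. Suppose that the document lengths are independent Poisson variables with any fixed positive mean, independent of the pairs $(W_i,y_i)$. Then $\beta$ can be estimated with error $n^{-1/2+o(1)}$, with probability tending to one uniformly over $\mathcal P(\mathcal D_\gamma)$.*

A fixed length, however, does not suffice.

**Theorem 3.3.** *Fix $N$, $K\ge s$, any $A$ and any of the three response families. Suppose that $\bar\beta$ is not parallel to a nonzero integer vector of norm at most $2N$. For every sum-zero $\beta'$ with the same support that is close enough to $\beta$, there are $G$ and $G'$ such that $(\beta,G)$ and $(\beta',G')$ give the same law of $(D,y)$.*

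*Under both distributions, $e^{-1}\le KW_k\le e$ for all $k$, and $\mathrm{Var}(v^\top\log W)\ge c\|v\|^2$ for all sum-zero $2s$-sparse $v$.*

Finally, the conclusion of Corollary 3.1(a) fails for a binary response, and it fails if no coefficient vectors are excluded.

**Theorem 3.4.** *Assume (7) and $\lambda=o(\log n)$. For every $\kappa>0$ and all large $n$,*
$$\inf_{\tilde\beta}\sup_{\mathcal P(\mathcal D)}\mathbb P(\|\tilde\beta-\beta\|\ge n^{-\kappa})\ge\frac14$$
*in each of the following cases:*

*(a) the response is logistic and $\mathcal D=\mathcal D_\gamma$;*

*(b) the response is Gaussian or Poisson, and $\mathcal D$ is a nonempty relatively open set of sum-zero vectors with a given support of size $s$ and with $\|\beta\|_1<B$.*

## 4. Statistical Inference in Supervised Topic Modeling

The last update of Algorithm 1 already removes the bias, so no further correction or sample splitting is needed. For $k\in S$, let $v_k\in\mathbb R^{d+1}$ be the contrast for which $\beta_k=v_k^\top\vartheta$. It is a coordinate vector for $k\le d$, and $v_s=(0,-1,\dots,-1)^\top$. Using the statistics from the last update, put
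$$\hat V_k=\mathbb P_n\{v_k^\top\hat\Gamma^{-1}U(zr)\}^2.$$

**Theorem 4.1.** *Assume the conditions of Theorem 3.1 and $N_*^\nu/(\log N_*)^{10}\ge\log n$. Uniformly over $\mathcal P(\mathcal D_\gamma)$ and over $k$ in the support of $\beta$,*
$$\frac{\sqrt n(\hat\beta_k-\beta_k)}{\sqrt{\hat V_k}}\to N(0,1),$$
*and $\hat V_k=n^{o(1)}$ with probability tending to one.*

**Corollary 4.1.** *Under the same conditions, the interval $\hat\beta_k\pm\Phi^{-1}(1-\alpha/2)\sqrt{\hat V_k/n}$ has asymptotic coverage $1-\alpha$ and length $n^{-1/2+o(1)}$. Here $\Phi$ is the standard normal distribution function.*

## 5. Discussion

A Gaussian or Poisson response is also a measurement of the latent proportions. For almost every sparse coefficient vector, using it in this way gives nearly parametric inference from documents of sub-logarithmic length, and the required exponent is determined by $s$.

The results concern statistical limits. The $o(1)$ terms decay slowly, and we make no claim about the performance of Algorithm 1 at moderate sample sizes. The construction uses the exact Gaussian or Poisson law, known anchor words and a fixed $s$. The size of the $n^{o(1)}$ factor, the powers of $\log N_*$ in the exponent, and the extension to noise of unknown distribution remain open.

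## References

Arora, S., Ge, R., Halpern, Y., Mimno, D., Moitra, A., Sontag, D., Wu, Y. and Zhu, M. (2013), 'A practical algorithm for topic modeling with provable guarantees', *ICML*, 280–288.

Battaglia, L., Christensen, T., Hansen, S. and Sacher, S. (2024), 'Inference for regression with variables generated by AI or machine learning', arXiv:2402.15585.

Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026), 'Approximate operator inversion for average effects in nonlinear panel models', arXiv:2605.05037.

Bing, X., Bunea, F. and Wegkamp, M. (2020), 'A fast algorithm with minimax optimal guarantees for topic models with an unknown number of topics', *Bernoulli* **26**, 1765–1796.

Blei, D. M. and McAuliffe, J. D. (2007), 'Supervised topic models', *NIPS*, 121–128.

Blei, D. M., Ng, A. Y. and Jordan, M. I. (2003), 'Latent Dirichlet allocation', *J. Mach. Learn. Res.* **3**, 993–1022.

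Cai, T. T. and Low, M. G. (2011), 'Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional', *Ann. Statist.* **39**, 1012–1041.

Coman, D. and Poletsky, E. A. (2010), 'Polynomial estimates, exponential curves and Diophantine approximation', arXiv:1009.4408.

Dhaene, G. and Weidner, M. (2023), 'Approximate functional differencing', arXiv:2301.13736.

Hofmann, T. (1999), 'Probabilistic latent semantic indexing', *SIGIR*, 50–57.

Ingham, A. E. (1936), 'Some trigonometrical inequalities with applications to the theory of series', *Math. Z.* **41**, 367–379.

Jiang, Z. (2026), 'Moment-based inference for regression with latent Dirichlet covariates', arXiv:2605.30718.

Kadyrov, S. and Lawrence, M. (2016), 'Bernstein–Walsh inequalities in higher dimensions over exponential curves', *Constr. Approx.* **44**; arXiv:1412.1668.

Kolmogorov, A. N. (1954), 'On conservation of conditionally periodic motions for a small change in Hamilton's function', *Dokl. Akad. Nauk SSSR* **98**, 527–530.

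Reiersøl, O. (1950), 'Identifiability of a linear relation between variables which are subject to error', *Econometrica* **18**, 375–389.

Schennach, S. M. and Hu, Y. (2013), 'Nonparametric identification and semiparametric estimation of classical measurement error models without side information', *J. Amer. Statist. Assoc.* **108**, 177–186.

Shi, P., Zhou, Y. and Zhang, A. R. (2022), 'High-dimensional log-error-in-variable regression with applications to microbial compositional data analysis', *Biometrika* **109**, 405–420; arXiv:1811.11709.

Stefanski, L. A. (1989), 'Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models', *Comm. Statist. Theory Methods* **18**, 4335–4358.

Wang, Y. and Zhu, J. (2014), 'Spectral methods for supervised topic models', *NIPS*.

Wu, R., Zhang, L. and Cai, T. T. (2024), 'Supervised topic modeling: optimal estimation and statistical inference', manuscript.

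Wu, Y. and Yang, P. (2016), 'Minimax rates of entropy estimation on large alphabets via best polynomial approximation', *IEEE Trans. Inform. Theory* **62**, 3702–3720.

## Supplement A. Proofs of the Upper Bounds

### A.1. Summation over Branches

**Lemma A.1.** *Let $R\ge4$ and $a\ge1$. The coefficient norm of $\Pi x^m$ is at most $m!e^{3J}$. For real $x$ with $|x|\le R/2-1$,*
$$\Big|\Pi x^m-\sum_{|k|\le R}e^{a(x+2\pi ik)^2}(x+2\pi ik)^m\Big|\le Cm!e^{-6L}.$$
*Both terms on the left are bounded by $Cm!e^{J(3+|x|)}$.*

*Proof.* For complex $\xi$, we have $\int(-1)^mg_a^{(m)}(t)e^{t\xi}\,dt=\xi^me^{a\xi^2}$. Poisson summation therefore gives
$$\sum_{l\in\mathbb Z}(-1)^mg_a^{(m)}(l)e^{lx}=\sum_{k\in\mathbb Z}e^{a(x+2\pi ik)^2}(x+2\pi ik)^m.$$
Cauchy's estimate on the unit circle around $l$ gives $|g_a^{(m)}(l)|\le m!e^{-l^2/(4a)+|l|}$. This proves the bound on the coefficient norm.

If $|l|>J\ge6aR$, then $l^2/(4a)\ge3R|l|/2$. The $l$-th term on the left is then at most $m!e^{-R|l|}$. These terms sum to $O(m!e^{-6L})$.

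On the right, use $t^m\le m!e^t$ for $t\ge0$. The terms with $|k|>R$ sum to at most
$$m!\,e^{ax^2+|x|}\sum_{|k|>R}e^{-4\pi^2ak^2+2\pi|k|}\le Cm!\,e^{L/4+R/2-30L}\le Cm!e^{-6L}.$$
The last claim follows from the first two. ∎

### A.2. Proof of Lemma 2.1

*Sizes.* For large $L$ we have $a\ge1$, and $a_0\ge1$ in the Poisson case. Also $J,J_0,a,a_0=o(L)$. The polynomial $F=f\Lambda(r)$ has degree at most $M=O(L/\log^3L)$.

By (2) and $\|b-\vartheta\|\le e^{-L}$, every zero of $\Lambda$ has modulus between $L^{-2}$ and $L$. So $F$ has coefficient norm at most $L^{CM}=e^{o(L)}$. By Lemma A.1, $Q$ also has coefficient norm $e^{o(L)}$.

The degree of $Q$ in $\mu(u)$ is $O(L/\log^2L)$, and the polynomial that replaces $\mu(u)^j$ has coefficient norm at most $Cj!$. Hence
$$U(f)\text{ has coefficient norm }e^{o(L)}\text{ as a combination of the }y^jT_\alpha. \tag{8}$$
Put $\Delta=\sigma^2-\tau$. Applying $e^{\Delta\partial_u^2/2}$ to $F$ or $Q$ preserves the bound $e^{o(L)}$.

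Let $X=\max_{k\le s}\log(1/\theta_k)$, so that $\|x\|_\infty\le X$ when $X$ is finite. Define
$$w=1\{X\le R/2-1\}\,(\theta_1\cdots\theta_s)^{2dJ}\,e^{a\|x\|^2+J_0u+a_0u^2}.$$
On $\{X\le R/2-1\}$ we have $a\|x\|^2\le dJX$, so $w\le e^{o(L)}$. On $\{\min_{k\le s}\theta_k\ge c_0\}$ we have $w\ge e^{-o(L)}$. Assumption 1.2 now gives the eigenvalue bound for $\Gamma$.

*Near the boundary.* Suppose $X>R/2-1$. If $X=\infty$, then (6) is zero. Otherwise every monomial in $\theta$ is at most $e^{-dJX}$. In the Gaussian case $|u|\le B(1+X)$, so $\max(1,|u|)^M\le B^MM!\,e^{1+X}$. In the Poisson case the powers of $e^u$ are $e^{o(L)}$. Thus (6) is bounded by
$$e^{o(L)}e^{-(2J-1)(R/2-1)}\le e^{-6L+o(L)}.$$
Since $w=0$ here, all three expansions hold.

*Away from the boundary.* Suppose $X\le R/2-1$. Apply Lemma A.1 to each monomial of $F_\Delta=e^{\Delta\partial_u^2/2}F$, one variable at a time. The growth factors $e^{J|x_j|}$ are absorbed by $(\theta_1\cdots\theta_s)^{2dJ}\le e^{-2dJX}$. In the Gaussian case the untouched powers of $u$ are at most $(BR)^M=e^{o(L)}$. We obtain
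$$\mathbb E[U(f)\mid W]=\sum_{|k_0|\le R_0,\ \|k\|_\infty\le R}w_{k_0,k}\,F_\Delta(u+2\pi ik_0,\ x+2\pi ik)+O(e^{-6L+o(L)}), \tag{9}$$
where
$$w_{k_0,k}=(\theta_1\cdots\theta_s)^{2dJ}\exp\Big\{J_0u+a_0(u+2\pi ik_0)^2+a\sum_j(x_j+2\pi ik_j)^2\Big\}.$$
In particular $w_{0,0}=w$ and $|w_{k_0,k}|\le w$.

Write $f=f_0(x)r^q$, where $f_0$ is a monomial and $q\in\{0,1,2\}$. Put $\Psi(r)=r^q\Lambda(r)$. Then
$$F_\Delta(u+2\pi ik_0,\ x+2\pi ik)=f_0(x+2\pi ik)\sum_{j,l\ge0}\Psi^{(j+2l)}(\zeta_{k_0,k})\,\frac{r^j(\Delta/2)^l}{j!\,l!}.$$
Both $r=(\vartheta-b)^\top z$ and $\Delta$ are $O(Re^{-L})$. All the derivatives in this sum are $e^{o(L)}$.

For $(k_0,k)\ne0$, the triple zero leaves only terms with $j+2l\ge3$, and these have $j+l\ge2$. Together, these branches contribute $O(e^{-2L+o(L)})$ to (9).

For $(k_0,k)=0$, use $\Psi(r)=r^q+O(r^{q+2})$. The sum over $(j,l)$ is $1+O(e^{-L+o(L)})$ for $q=0$. It is $r+O(e^{-2L+o(L)})$ for $q=1$, and $\Delta+O(e^{-2L+o(L)})$ for $q=2$. This proves the lemma. ∎

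The computation away from the boundary remains valid if $u$ is treated as a free variable within $e^{-L}$ of $\vartheta^\top z$, with $\theta$ fixed. For $f=zr$ it then gives $wzr+O(e^{-2L+o(L)})$. We use this in Section A.5.

### A.3. Sampling Error

Let $\mathcal M$ be the set of statistics $y^jT_\alpha$ with
$$j\le\frac{C\log n}{(\log\log n)^2},\qquad|\alpha|\le m_*:=\frac{N_*}{\log^2N_*},\qquad\|\alpha\|_0\le2s,$$
where $C$ is a large constant. Note that $1\in\mathcal M$.

**Lemma A.2.** *Under the conditions of Theorem 3.1, every $\xi\in\mathcal M$ has $L^q$ norm at most $n^{o(1)}$ for $q\le2\lceil\log n\rceil$. There is an event $\mathcal E$ of probability at least $1-1/n$ on which*
$$\max_{\xi,\xi'\in\mathcal M}|(\mathbb P_n-P)(\xi\xi')|\le n^{-1/2+o(1)}.$$

*Proof.* Let $m=|\alpha|\ge1$ and $H=\sum_{k:\alpha_k>0}H_k$. Since $(N)_m\ge(N/e)^m$, we have $T_\alpha\le(eH/\lambda)^m$.

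Given $W$, the variable $H$ is binomial with mean at most $2s\lambda$. Expand its moments in factorial moments, and bound the Stirling numbers by $\binom qjq^{q-j}$. This gives $\|H\|_{L^q}\le2s\lambda+q$ for integers $q$. Assumption 1.3 gives $\|y\|_{L^q}\le Cq$. By Cauchy–Schwarz,
$$\|y^jT_\alpha\|_{L^q}\le(Cqj)^j\{Cqm(e+1/\lambda)\}^m,$$
where a factor with exponent zero is read as one.

This bound is $n^{o(1)}$, because
$$m_*\le\frac{\log n}{(\log\log n)^2}\qquad\text{and}\qquad m_*\log(e+1/\lambda)\le\frac{\log n}{\log^2N_*}.$$

Now take $q=\lceil\log n\rceil$. Symmetrization and Khintchine's inequality bound the $L^q$ norm of $(\mathbb P_n-P)(\xi\xi')$ by $2\sqrt{q/n}\,\|\xi\xi'\|_{L^q}$. There are at most $n^C$ pairs, and $n^{C/q}$ is bounded. Markov's inequality for the maximum completes the proof. ∎

### A.4. Proofs of Theorem 3.1 and Corollary 3.2

Work on $\mathcal E$, and let $S$ be the true support.

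*The preliminary estimator.* The functions of $\theta$ in Section 2.1 are uniformly bounded and Lipschitz on $[0,1]^I$. Their Bernstein polynomials therefore have uniform error $O(N_*^{-1/4})$. These polynomials have total degree at most $2s\sqrt{N_*}\le m_*$ and coefficient norm $O(3^{2s\sqrt{N_*}})=n^{o(1)}$. Hence $\hat{\mathbb E}[g]=\mathbb E[g]+O(N_*^{-1/4})$, uniformly over all the functions used.

At the true parameter, the population moments in (3) vanish. So at the minimizer they are all $O(N_*^{-1/4})$.

Take $I=S\cup S'$ and put $u'=v_0+v^\top\log\theta$. Let $\delta$ be the distance between $(v_0,v)$ and $(\vartheta_0,\beta)$. Where $\chi_I>0$, the difference $u-u'$ is a linear combination of the functions $\varphi$, and $\mu'$ is bounded below between $u$ and $u'$. By Assumption 1.2,
$$c\delta^2\le\mathbb E\big[\chi_I(u-u')\{\mu(u)-\mu(u')\}\big]\le C\delta N_*^{-1/4}.$$
Thus $\delta=O(N_*^{-1/4})$. Since $|\beta_k|\ge\gamma$ on $S$, it follows that $S'=S$.

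In the Gaussian case, $\mathbb E[\chi_S(y-b^\top z)^2]=\sigma^2\mathbb E\chi_S+O(\delta^2)$ and $\mathbb E\chi_S\ge c_0$. So $|\tau-\sigma^2|=O(N_*^{-1/4})$. For large $n$, the total initial error is at most $N_*^{-1/5}$, which is $e^{-L}$ at the first level.

*One update.* For every level $L\le L_*$ used by the algorithm,
$$2dsJ\le CL_*^{1-1/d}(\log L_*)^{5/d}\le CN_*(\log N_*)^{-10+15/d}\le m_*.$$
So each $U(f)$ is a combination of elements of $\mathcal M$. By (8), $(\mathbb P_n-P)U(f)=O(n^{-1/2+o(1)})$, simultaneously for all $(b,\tau)$ within $e^{-L}$ of the truth.

Suppose that the input to an update is within $e^{-L}$ of the truth. Since $e^{-L}\ge n^{-1/3}$, Lemma 2.1 gives $\hat\Gamma=\Gamma+O(e^{-L+o(L)})$, and hence $\|\hat\Gamma^{-1}\|\le e^{o(L)}$. The output $b^+$ satisfies
$$b^+-\vartheta=\hat\Gamma^{-1}\{\mathbb P_nU(zr)-\hat\Gamma(\vartheta-b)\}=\hat\Gamma^{-1}(\mathbb P_n-P)U(zr)+O(e^{-2L+o(L)}). \tag{10}$$
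The same calculation applies to $\tau$, with $U(r^2)$ and $U(1)$ in place of $U(zr)$ and $U(zz^\top)$. The total output error is therefore at most
$$n^{-1/2+o(1)}+e^{-2L+o(L)}.$$

*Iteration.* The first level tends to infinity. So for large $n$ this error is below $e^{-\min(3L/2,L_*)}$ at every level. By induction, each update receives an input of the required accuracy. The bound at $L=L_*$ proves the theorem. ∎

For Corollary 3.2, put $N=\lceil(\log n)^{1-1/s}\rceil$. Keep the documents with at least $N$ words, and retain $N$ randomly chosen words from each. A document is kept with probability at least $e^{-CN\log N}=n^{-o(1)}$. With probability tending to one, $n^{1-o(1)}$ documents remain.

Given the lengths, these documents follow the model of Section 1.1, with effective length $N$. Since $\nu(1-1/s)>1$, Theorem 3.1 gives the claim. ∎

### A.5. Proof of Theorem 4.1

Here $L=L_*=(\log n)/3$. Write $v=v_k$ and put
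$$U^\circ=U(zr;\vartheta,\sigma^2),\qquad\psi=v^\top\Gamma^{-1}U^\circ,\qquad V=\mathrm{Var}(\psi).$$

*Linearization.* The polynomial $F$ is a product of at most $M$ linear factors. Their coefficients, and the derivatives of those coefficients in $b$, are at most $L^C$. The map $F\mapsto Q$ is linear and does not depend on $(b,\tau)$. By the product rule and the argument for (8), the coefficients of $U(zr;b,\tau)$ are Lipschitz in $(b,\tau)$, with constant $e^{o(L)}$, within $e^{-L}$ of the truth.

On $\mathcal E$, the difference $v^\top\hat\Gamma^{-1}U(zr)-\psi$ therefore has coefficient norm at most $n^{-1/3+o(1)}$. Lemma 2.1 gives $\mathbb E\psi=O(n^{-2/3+o(1)})$. Lemma A.2 and (10) now yield
$$\hat\beta_k-\beta_k=(\mathbb P_n-P)\psi+O(n^{-2/3+o(1)}),\qquad\hat V_k=V+O(n^{-1/3+o(1)}). \tag{11}$$

*A lower bound on $V$.* Let $Q^\circ$ be the polynomial (5) that corresponds to $U^\circ$. The exponential family identity gives
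$$\mathbb E\big[U^\circ\{y-\mu(u)\}/\sigma^2\mid W\big]=\partial_uQ^\circ.$$
On $\{X\le R/2-1\}$, take a difference quotient in $u$ with step $e^{-L}$. The second derivative of $Q^\circ$ is $e^{o(L)}$ there. The remark at the end of Section A.2 then gives $\partial_uQ^\circ=wz+O(e^{-L+o(L)})$.

Put $\xi=1\{X\le R/2-1\}\,(v^\top z)\{y-\mu(u)\}/\sigma^2$. Then
$$\mathbb E\xi=0,\qquad \mathbb E\xi^2\le CR^2\le C\log n,\qquad\mathbb E[\psi\xi]=\|v\|^2+o(1).$$
By Cauchy–Schwarz, $V\ge c/\log n$.

*Normal approximation.* Lemma A.2 gives $\mathbb E|\psi|^3\le n^{o(1)}$. The Berry–Esseen bound for $\sqrt{n/V}\,(\mathbb P_n-P)\psi$ is thus $n^{-1/2+o(1)}$. Together with (11), this proves the theorem and Corollary 4.1. ∎

## Supplement B. Proofs of the Lower Bounds

Put $h=1/(8d)$. For $q\le d$, write $\langle\cdot\rangle$ for the average over $[-h,h]^q$. In this part, constants may depend on the fixed coefficient vector around which a construction is made.

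### B.1. Dual Functions for Exponential Sums

**Lemma B.1.** *Let $m,T\ge1$, and let $F$ be entire on $\mathbb C^q$ with $|F(\zeta)|\le e^{m\|\zeta\|}$. Suppose $|F(\zeta_0)|\ge e^{-C_1mT}$ for some $\zeta_0$ with $\|\zeta_0\|\le T$. Then $\langle|F|\rangle\ge\exp\{-CmT\log(2T)\}$, where $C$ depends only on $C_1$ and $d$.*

*Proof.* By Cauchy's estimate, the homogeneous part of $F$ of degree $j$ is at most $(em\|\zeta\|/j)^j$. Let $\tilde F$ be the Taylor polynomial of degree less than $M$, where $M\ge2emT$. For $\|\zeta\|\le T$,
$$|F(\zeta)-\tilde F(\zeta)|\le2(em\|\zeta\|/M)^M.$$

Expand $\tilde F$ in products of Legendre polynomials on the cube. There are at most $M^q$ coefficients, each at most $(2M)^q\langle|\tilde F|\rangle$. The Legendre polynomial of degree $j$ is bounded by $(3\max(1,|t|))^j$ at complex $t$. Hence $|\tilde F(\zeta_0)|\le(C_2T)^M\langle|\tilde F|\rangle$ for some $C_2\ge1$.

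Since the cube lies in the unit ball,
$$e^{-C_1mT}\le(C_2T)^M\langle|F|\rangle+4(C_2emT/M)^M.$$
Take $M=\lceil C_3mT\rceil$, with $C_3$ so large that the last term is at most half the left side. ∎

We call bounded functions $(g_j)$ *dual* to a finite family $(f_j)$ if $\langle g_jf_l\rangle=1\{j=l\}$. Their *size* is $\sum_j\|g_j\|_\infty$.

**Lemma B.2.** *(i) Let $\Omega\subset\mathbb R^q$ be $\delta$-separated, with $\delta\le1$, and contained in the ball of radius $m\ge1$. Then $(e^{\omega^\top t})_{\omega\in\Omega}$ has a dual family of size at most $\exp\{C(m/\delta)\log(2/\delta)\}$.*

*(ii) Fix $\ell\ge1$ and an integer $M\ge1$, and let $m\ge1$. The functions $t^je^{lt/\ell}$, for integers $0\le j<M$ and $|l|\le\ell m$, have a dual family on $[-h,h]$ of size at most $e^{Cm}$, where $C=C(\ell,M,d)$.*

*Proof.* By the Hahn–Banach theorem, it suffices to bound $\langle|F|\rangle$ from below for every combination $F$ whose coefficients have absolute sum one. The number of functions is polynomial in $m/\delta$ in (i), and in $m$ in (ii), so it is absorbed in the bounds.

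(i) Let $F=\sum c_\omega e^{\omega^\top t}$, and let $c_{\omega_0}$ be a coefficient of largest modulus. Take a smooth probability density $\phi$ supported in the unit ball. Its characteristic function satisfies $|\hat\phi(\omega)|\le C\|\omega\|^{-q-1}$. By separation,
$$\sum_{\omega\ne\omega_0}|\hat\phi(T(\omega-\omega_0))|\le C(T\delta)^{-q-1}\le\tfrac12$$
for $T=C'/\delta$ with $C'$ large. Therefore
$$\Big|\int F(iTt)\,e^{-iT\omega_0^\top t}\phi(t)\,dt\Big|\ge\tfrac12|c_{\omega_0}|\ge\tfrac12(3m/\delta)^{-q}.$$
Lemma B.1 now applies.

(ii) Rescale the functions by $1/j!$, and write
$$F=\sum_{j,l}c_{jl}\,t^je^{lt/\ell}/j!=\sum_jt^jF_j(t).$$
Then $|F(\zeta)|\le e^{(m+1)|\zeta|}$, and each $F_j$ has period $2\pi i\ell$.

For $t\in i[0,2\pi\ell]$, the values $F(t+2\pi i\ell k)$, $0\le k<M$, determine the $F_j(t)$ through a Vandermonde matrix with uniformly bounded inverse. The numbers $c_{jl}/j!$ are Fourier coefficients of the $F_j$. So $|F(\zeta_0)|\ge c\max|c_{jl}|\ge c/m$ for some $|\zeta_0|\le2\pi\ell M$. Apply Lemma B.1 with $T$ constant. ∎

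### B.2. Reduction to Moment Matching

Take $S=\{1,\dots,s\}$, $\beta_0=0$ and $\sigma=1$. Call a random vector $x\in\mathbb R^d$ *admissible* if $\|x\|_\infty\le1/4$ and its covariance matrix has smallest eigenvalue at least $h^2/12$. Put
$$Z=1+\sum_je^{x_j},\qquad V=(e^{x_1},\dots,e^{x_d},1)/Z,\qquad W=\frac{(sV,\ e^{\xi_{s+1}},\dots,e^{\xi_K})}{s+\sum_{k>s}e^{\xi_k}},$$
where the $\xi_k$ are independent, uniform on $[-1/2,1/2]$, and independent of $x$. Then $e^{-1}\le KW_k\le e$ and $u=\bar\beta^\top x$.

For a sum-zero $2s$-sparse $v$,
$$v^\top\log W=\sum_{j\le d}v_jx_j+\sum_{k>s}v_k\{\xi_k-\log(sV_s)\}.$$
Its standard deviation is at least $c\|v_{>s}\|$, and also at least $c\|v_{\le d}\|-C\|v_{>s}\|$. Hence its variance is at least $c\|v\|^2$.

For the minimax bounds, let $\bar A=\min(1,K\rho/4)$. Give topic $k$ probability $\bar A$ on its anchor word $k$, and probability $1-\bar A$ on the common word $K+1$. Then $\theta_k\in[1/(4eB),1]$ and $\vartheta_0=0$. By the variance bound and the boundedness of $\log\theta_k$, Assumption 1.2 holds when $c_0$ is small. Assumption 1.3 holds because $|u|\le B/4$.

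Let $f(y\mid u)$ be the response density. Say that two models *match to degree $m$* if $\mathbb E[q(V)f(y\mid u)]$ is the same in both, for every $y$ and every polynomial $q$ of degree at most $m$.

For any $A$, and given the $\xi_k$, the probability of a word sequence is a polynomial in $V$ of degree at most $N$. Matching to degree $N$ therefore gives equal laws of $(D,y)$.

For the matrix just constructed, the degree equals the number of words in the sequence that belong to $\{1,\dots,s\}$. Matching to degree $m$ thus bounds the total variation distance for one document by the probability of more than $m$ such words. That probability is at most
$$\mathrm{tail}(m)=1\{m<N\}\Big(\frac{es\lambda}{m+1}\Big)^{m+1}. \tag{12}$$

We use Le Cam's two-point bound. If the two $n$-sample laws are within $1/2$ in total variation, every estimator errs by at least $\|\beta-\beta'\|/2$, with probability at least $1/4$, under one of them.

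The polynomials of degree at most $m$ in $V$ are spanned by
$$f_\alpha(x)=e^{\alpha^\top x}/Z^m,\qquad\alpha\in\mathbb Z_{\ge0}^d,\quad|\alpha|\le m.$$
These functions satisfy $0\le f_\alpha\le1$ and $\|\nabla f_\alpha\|\le2m$, and their span contains $1$.

In each construction below, $x=\sum_jt_je_j$ for an orthonormal basis $(e_j)$. In the first model, $t$ has density $1+g$ relative to the uniform law on $[-h,h]^d$. In the second, $t$ is uniform. The matching equations force $\langle g\rangle=0$, because the span contains $1$. So the first model is well defined and admissible whenever $\|g\|_\infty\le1/2$.

### B.3. Proofs of Theorems 3.3 and 3.2

Let $\delta_m$ be the smaller of $1$ and the least distance from the line $\mathbb R\bar\beta$ to a nonzero integer vector of norm at most $2m$.

**Lemma B.3.** *If $\delta_m>0$ and $\|\bar\beta'-\bar\beta\|\le\exp\{-C(m/\delta_m)\log(2/\delta_m)\}$, there are admissible models with coefficients $\beta$ and $\beta'$ that match to degree $m$, for every response family.*

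*Proof.* Take $e_1=\bar\beta/\|\bar\beta\|$ and write $t=(t_1,t_\perp)$. In the second model use the log-ratios
$$x'=x+\frac{(\bar\beta-\bar\beta')^\top x}{\bar\beta'^\top e_1}\,e_1.$$
This vector is admissible when $\bar\beta'$ is near $\bar\beta$. In both models the predictor equals $\|\bar\beta\|t_1$.

Let $\langle\cdot\rangle_\perp$ denote the average over $t_\perp$, and put $v_\alpha(t_1)=\langle f_\alpha(x')-f_\alpha(x)\rangle_\perp$. Then $|v_\alpha|\le Cm\|\bar\beta'-\bar\beta\|$.

The projections $\alpha_\perp$ of the multi-indices onto $e_1^\perp$ are $\delta_m$-separated. Let $(g_\alpha)$ be the dual family to $(e^{\alpha_\perp^\top t_\perp})$ from Lemma B.2(i), and set
$$g(t)=Z^m\sum_\alpha v_\alpha(t_1)\,e^{-t_1\alpha^\top e_1}\,g_\alpha(t_\perp).$$
Then $\|g\|_\infty\le1/2$ if the constant in the hypothesis is large enough. For every $t_1$ and $\alpha$,
$$\langle(1+g)f_\alpha(x)\rangle_\perp=\langle f_\alpha(x')\rangle_\perp.$$
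So $u$ has the same law in both models, and the conditional moments of $V$ given $u$ agree up to degree $m$. ∎

Taking $m=N$ proves Theorem 3.3. The values of $\beta_0$ and $\sigma$ play no role in this argument. ∎

For Theorem 3.2, consider the directions in $\mathbb R^d$ whose line passes within $\delta$ of a given $\alpha\ne0$. They have spherical measure at most $C(\delta/\|\alpha\|)^{d-1}$. With $\delta=\|\alpha\|^{-1/(d-1)}/\log^2(2+\|\alpha\|)$, these measures are summable over $\mathbb Z^d$. By the Borel–Cantelli lemma, almost every $\bar\beta$ satisfies
$$\delta_m\ge c\,m^{-1/(d-1)}/\log^2m\qquad(m\ge2). \tag{13}$$

For small $\gamma$, the set $\mathcal D_\gamma\cap\{\|\beta\|_1<B\}$ has positive measure. Fix a Lebesgue density point $\beta$ of this set that satisfies (13). For every small $\varepsilon$, the set contains a $\beta'$ with $\varepsilon/2\le\|\bar\beta'-\bar\beta\|\le\varepsilon$.

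First use the same admissible $x$ in both models. The Kullback–Leibler divergence between the samples is at most $Cn\varepsilon^2$. This gives the lower bound $cn^{-1/2}$.

Next take $m=\lceil8\bar N\rceil$. By Lemma B.3 and (13), we can match to degree $m$ with $\varepsilon=\exp(-Cm^\nu\log^3m)$. This exceeds $8\exp\{-\bar N^\nu(\log\bar N)^4\}$ once the constant in the definition of $\bar N$ is large. There are three cases.

- If $N_*=N$, then $\mathrm{tail}(m)=0$.
- If $N_*<N$ and $\lambda\le(es)^{-2}$, then $m\ge4\log n/\log(1/\lambda)$. So $\mathrm{tail}(m)\le\lambda^{m/2}\le n^{-2}$.
- Otherwise $N_*\ge c\log n$, and the exponential term in the theorem is $o(n^{-1/2})$.

In the first two cases the $n$-sample laws are within $1/n$, and Le Cam's bound applies. In the third, the parametric bound suffices. Taking the larger of the two lower bounds and reducing $c$ proves the theorem. ∎

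### B.4. Proof of Theorem 3.4

Put $\epsilon_n=\lambda/\log n\to0$ and
$$m=\Big\lceil\max\{es\sqrt{\epsilon_n},\ 4/\log(1/\epsilon_n)\}\,\log n\Big\rceil.$$
Then $m=o(\log n)$, and (12) gives $\mathrm{tail}(m)\le\epsilon_n^{m/2}\le n^{-2}$.

*(a)* Take the density point $\beta$ from Section B.3. By (2), $\bar\beta\notin\mathbb Z^d$. We must match the integrals of
$$F_{\alpha,y}(x;\bar\beta)=\frac{e^{(\alpha+y\bar\beta)^\top x}}{Z^m(1+e^{\bar\beta^\top x})},\qquad y\in\{0,1\}.$$
The frequencies $\alpha+y\bar\beta$ are separated by a constant. By Lemma B.2(i), their exponentials have a dual family $(g_{\alpha,y})$ of size at most $e^{Cm}$. Take $x=t$ and
$$g=Z^m(1+e^{\bar\beta^\top x})\sum_{\alpha,y}\big\langle F_{\alpha,y}(\cdot\,;\bar\beta')-F_{\alpha,y}(\cdot\,;\bar\beta)\big\rangle\,g_{\alpha,y}.$$
The matching equations hold, and $\|g\|_\infty\le e^{Cm}\|\bar\beta'-\bar\beta\|$. We may therefore choose $\beta'\in\mathcal D_\gamma$ at distance $e^{-O(m)}=n^{-o(1)}$ from $\beta$. Le Cam's bound proves (a).

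*(b)* Choose a rational point $\bar\beta^\circ$ in the open set. Since $d\ge2$, there is a nonzero $k\in\mathbb Z^d$ with $k^\top\bar\beta^\circ=0$. Put $\ell=\|k\|$ and $e_1=k/\ell$. Fix an integer $M>2/\kappa$, and set
$$\eta=n^{-2/M},\qquad\bar\beta=\bar\beta^\circ+\eta e_1,\qquad\bar\beta'=\bar\beta^\circ+\eta(1+\varepsilon)e_1,$$
with $\varepsilon\in(0,1)$ to be chosen. Both vectors lie in the open set for large $n$.

The two predictors are $u^\circ+\eta t_1$ and $u^\circ+\eta(1+\varepsilon)t_1$, where $u^\circ$ depends only on $t_\perp$. As a function of $t_1$, each $f_\alpha$ is a multiple of $Z^{-m}e^{lt_1/\ell}$, with $l=\alpha^\top k$ and $|l|\le\ell m$.

Let $(g_{jl})$ be the dual family from Lemma B.2(ii), and let $\langle\cdot\rangle_1$ denote the average over $t_1$. Put
$$g=Z^m\sum_{j<M}\ \sum_{|l|\le\ell m}\{(1+\varepsilon)^j-1\}\,\big\langle t_1^je^{lt_1/\ell}Z^{-m}\big\rangle_1\;g_{jl}(t_1).$$
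For $\varepsilon=e^{-Cm}=n^{-o(1)}$ with $C$ large, we have $\|g\|_\infty\le1/2$. For every $t_\perp$, every $\alpha$ and every $j<M$,
$$\big\langle(1+g)f_\alpha\,(\eta t_1)^j\big\rangle_1=\big\langle f_\alpha\,\{\eta(1+\varepsilon)t_1\}^j\big\rangle_1.$$

Thus the models match to degree $m$ when $f(y\mid u)$ is replaced by its Taylor polynomial of degree $M-1$ about $u^\circ$. For the Gaussian and Poisson families, the $M$-th derivative of $f$ in $u$ is bounded in $L^1(dy)$ on compact sets of $u$. The replacement therefore costs $O(\eta^M)=O(n^{-2})$ in total variation.

The $n$-sample laws are within $O(1/n)$, while $\|\beta-\beta'\|\ge\eta\varepsilon=n^{-2/M-o(1)}$. Le Cam's bound proves (b). ∎
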